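# Noise-based anchored distances and the trade-off between quartets and genes in non-adaptive species tree estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored distances allow consistent estimation of a species tree on $n$ leaves from $\Theta(n^2)$ quartets chosen before the data are seen. We study what this saving costs in genes, and whether fewer quartets can suffice. We assume the multi-species coalescent model, $m$ error-free gene trees, a known outgroup, and internal branch lengths between two positive constants. For $m$ between a sufficiently large power of $n$ and $\exp(n^{1-\varepsilon})$, we prove that $\Theta(n^3\ln n/\ln^2 m)$ non-adaptively chosen quartets are necessary and sufficient. The best use of $n^2$ quartets therefore needs $\exp(\Theta(\sqrt{n\ln n}))$ genes in the worst case, whereas double anchoring with a bounded number of anchor pairs needs $\exp(\Omega(n))$. The optimal method computes distances from the sampling noise in quartet counts. For trees of logarithmic height, it has error at most $1/n$ using $O(n\ln^2 n)$ fixed quartets and polynomially many genes, although the exact probabilities of those quartets do not identify the tree.

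## 1 Introduction

Many summary methods estimate a species tree from the frequencies of quartet topologies in gene trees. Under the multi-species coalescent model, the expected frequencies determine the topology and internal branch length of each species quartet [2]. When all quartets are used and branch lengths are bounded below, $O(\ln n)$ genes are enough [3].

Sayyari and Mirarab [1] showed that quartet lengths make most quartets unnecessary for statistical consistency. Their double anchored distances use only quartets that contain two fixed leaves, and the resulting DISTIQUE methods read between $\Theta(n^2)$ and $\Theta(n^4)$ quartets. They observed that long quartet lengths are hard to estimate, and left open whether the cheaper variants can match the accuracy of the all-pairs variant. The later quartet distances of [4, 5] use all quartets.

The closest lower bounds concern queries to a single tree. Recovering a tree from topologies alone takes $\Theta(n^3)$ non-adaptive queries, for both triplets [6] and quartets [7, 8]. These bounds do not extend to many gene trees, whose frequencies also reveal lengths. Under the coalescent, a trade-off is known between the number of genes and their sequence length [9]. We know of none between genes and quartets.

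In this paper, we determine that trade-off up to a constant factor, for trees with a known outgroup and internal branch lengths bounded above and below. For $n^C\le m\le\exp(n^{1-\varepsilon})$, the answer is $\Theta(n^3\ln n/\ln^2m)$ quartets. Thus polynomially many genes save only a logarithmic factor over single anchoring. The lower bound hides a small clade from the queries, as in [6, 7], but it must also hide the clade from correlations between different quartets.

The upper bound shows that those correlations matter. Suppose leaves $a$ and $b$ are each compared with the same three distant anchors. The two sets of counts have equal expectations. However, they come from the same genes, and they can differ only through genes in which $a$ and $b$ coalesce late. The size of their random difference therefore measures how closely $a$ and $b$ are related, even if no queried quartet contains both. Variances and covariances of coalescent distance estimates have been studied as sources of error [10, 11]; here they supply the distances.

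## 2 Theoretical results

We first state the trade-off, then describe the distances and algorithms that attain it, and finally apply it to DISTIQUE.

### 2.1 Quartet budgets

**Definitions:** The species tree is rooted and binary, with $n$ leaves. A known leaf $v$, the outgroup, is a child of the root, and $T$ is the subtree on the other $n-1$ leaves, the ingroup. Fix $0<f\le g$. The class $\mathcal S_n$ consists of the species trees in which every edge between internal nodes of $T$ has length in $[f,g]$, in coalescent units.

We write $a\wedge b$ for the most recent common ancestor and $d(\cdot,\cdot)$ for path length. Clades, depth and height refer to $T$, and depth and height count edges. The data are $m$ independent unrooted gene tree topologies, with one individual per species. A method *recovers* the tree if it returns the topology of $T$. Constants may depend on $f$, $g$ and, where it appears, $\varepsilon$. Throughout, $n$ is sufficiently large.

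**Coalescent facts:** Each pair of lineages in a branch merges at rate 1. A gene tree restricted to a subset of leaves follows the coalescent on the restricted species tree. Exchanging two sister leaves of that rooted tree preserves the distribution. We write $ab.cd$ for a quartet topology and $N(ab.cd)$ for the number of genes inducing it. If a species quartet has internal length $\ell$, each of its two discordant topologies has probability $e^{-\ell}/3$ [2].

**Non-adaptive methods:** A method with budget $q$ selects a set $\mathcal Q$ of at most $q$ quartets, possibly at random, independently of the genes. A *count method* sees only the three counts of each quartet in $\mathcal Q$. A *per-gene method* sees the topology of each such quartet in each gene. Let $q^*(n,m)$ be the least budget of a count method that recovers every tree in $\mathcal S_n$ with probability at least $1/2$.

**Theorem 1** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $n\le m\le\exp(n^{1-\varepsilon})$, every per-gene method with budget at most $c\,n^3\ln n/\ln^2m$ fails with probability greater than $1/2$ on some tree in $\mathcal S_n$.*

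**Theorem 2** *There is a constant $C$ such that, for $n^C\le m\le e^n$, a count method with budget $O(n^3\ln n/\ln^2m+n\ln^2n)$ recovers every tree in $\mathcal S_n$ with probability at least $1-1/n$.*

**Corollary 3** *For $n^C\le m\le\exp(n^{1-\varepsilon})$,*
$$q^*(n,m)=\Theta\!\left(\frac{n^3\ln n}{\ln^2m}\right).$$
*The least $m$ with $q^*(n,m)\le n^2$ is $\exp(\Theta(\sqrt{n\ln n}))$.*

For the second statement, take $\ln m$ to be a small or a large multiple of $\sqrt{n\ln n}$. The lower bound then covers all smaller $m$, because a per-gene method can discard genes.

**Theorem 4** *There are a constant $C$ and a fixed set of $O(n\ln^2n)$ quartets with the following property. If $\ln m\ge C(h+\ln n)$, a count method using these quartets recovers every tree in $\mathcal S_n$ of height at most $h$ with probability at least $1-2n^{-2}$.*

Theorem 1 is proved in Appendix A. Theorems 2 and 4 are proved in Section 2.3.

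### 2.2 Noise-based anchored distances

**Triple anchored queries:** To *query* an ingroup pair $\{x,y\}$ is to put $\{a,x,y,v\}$ in $\mathcal Q$ for every other ingroup leaf $a$. This costs $n-3$ quartets. Define
$$A_{xy}(a)=N(ax.yv)-N(ay.xv).$$
For a family $F=((x_i,y_i))_{i=1}^K$ of queried pairs, define
$$D_F[a,b]=\frac1K\sum_{i=1}^K\ln\Big[\big(A_{x_iy_i}(a)-A_{x_iy_i}(b)\big)^2\Big],\tag{1}$$
where $\ln0=-\infty$. Averaging logarithms is the idea behind the geometric mean estimator for random projections [12]. Here it turns the unknown scales of the $K$ terms into one additive constant.

The terms of Equation 1 come from the same genes, so the anchors must be chosen to limit their dependence.

**Proper family:** Let $H$ be a clade with parent node $p$ in $T$, let $w_i=x_i\wedge y_i$, and let $r\ge2$ be an integer. The family $F$ is proper for $H$ if all its anchors are outside $H$ and one of the following holds.

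- *Spaced:* $|d(p,w_i)-d(p,w_j)|\ge rf|i-j|$ for all $i,j$.
- *Peeled:* the $2K$ anchors are distinct, and for all $i<j$, the leaves $x_i,y_i$ are sisters in $T$ restricted to $H\cup\{x_i,y_i,x_j,y_j\}$.

**Theorem 5** *There are constants $r,C$ and an integer $K=\Theta(\ln n)$, with $K\ge10\ln n$, for which the following holds on $\mathcal S_n$. Suppose $F$ is proper for $H$, each $w_i$ is within $h$ edges of every internal node of $H$, and $\ln m\ge C(h+\ln n)$. Then there is a number $c_F$ such that, for any distinct $a,b\in H$, with probability at least $1-n^{-4}$,*
$$\big|D_F[a,b]+d(a\wedge b,p)-c_F\big|\le f/4.\tag{2}$$

The proof is in Appendix A. We use these values of $r$ and $K$ from now on.

If $a,b$ are sisters in the rooted tree on $\{a,b,c\}\subseteq H$, then $d(a\wedge b,p)$ exceeds the other two such lengths by at least $f$. When Equation 2 holds for all pairs, the smallest $D_F$ value therefore identifies the sisters in every triple. This determines the tree on $H$, and we call the step *resolving $H$ with $F$*.

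### 2.3 Species tree reconstruction using noise-based distances

The upper part of the tree can be found from quartet lengths, following the anchoring idea of [1].

**Lemma 6** *There is a constant $C$ such that, if $\ln m\ge C(h+\ln n)$, a procedure $\mathrm{Split}_h$ has the following property with probability at least $1-n^{-2}$, simultaneously for all clades. Given the counts and the leaf-set of a clade with root $u$, it returns the two child clades, provided the clade contains a queried pair $\{x,y\}$ with $x\wedge y$ within $h$ edges of $u$.*

The proof is in Appendix A. Algorithm 1 combines splitting with Equation 1.

---

**Algorithm 1** Reconstruction from triple anchored counts. $U$ is a fixed set of $(r+2)K+1$ ingroup leaves, and all pairs in $U$ are queried. For General, each ingroup pair is also queried independently with probability $80K/R^2$. Paths and families are selected by fixed rules that use only the labels, the queried pairs and the recovered topology.

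**function** Shallow($h$)

1. Starting with the ingroup, apply $\mathrm{Split}_h$ to every clade containing at least two leaves of $U$.
2. For each remaining clade $H$, group the leaves of $U\setminus H$ by the ancestor at which they join $H$.
   - If there are at least $rK$ groups, take $z_1,\dots,z_{rK}$ from distinct groups, lowest first, and let $F=((z_1,z_{ri}))_{i=1}^K$.
   - Otherwise, repeatedly remove two sisters from the tree induced on the remaining leaves of a group. Let $F$ be the first $K$ pairs removed.
3. Resolve each $H$ with its family $F$.

**function** General($R$)

1. Starting with the ingroup, apply $\mathrm{Split}_R$ to every clade with more than $R$ leaves. Call the roots of these clades *big*.
2. If no big node has depth $2R$, return Shallow($3R$).
3. For each remaining clade $H$, with parent $p$, take an upward path $u_1,\dots,u_R$. Start at $p$ if its depth is at least $R$, and otherwise at a big node of depth $2R$. For $j\ge2$, let $S_j$ be the child clade of $u_j$ not containing $u_{j-1}$.
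4. Choose $K$ queried pairs, each with its leaves in two different $S_j$, whose common ancestors are pairwise at least $r$ edges apart. Order them along the path, and resolve $H$ with this family.

---

**Proof of Theorem 4.** Shallow uses $O(nK^2)$ quartets. The height bound makes Lemma 6 applicable to every clade in Step 1. After that step, each remaining clade contains at most one leaf of $U$, so the groups and their induced trees are known.

With at least $rK$ groups, the family is spaced. With fewer, removing sisters until none remain would leave at most one leaf per group. There are thus at least $((r+2)K-rK)/2=K$ pairs to remove. Each group lies in a clade disjoint from $H$ and from the other groups, so this family is peeled. Any two nodes are within $2h$ edges, and Theorem 5 applies.

Whenever splitting succeeds, the clades and families are the ones determined by $T$ and $U$. We apply Theorem 5 to these fixed families and take a union bound over leaf pairs. The total error is at most $n^{-2}+n^2\cdot n^{-4}$. □

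**Proof of Theorem 2.** Let $R$ be the largest multiple of $8K$ not exceeding $c_1\ln m$, for a small constant $c_1\le1/2$. For large $C$, we have $8Kr\le R\le n/2$ and $R=\Theta(\ln m)$. The conditions on $m$ in Theorems 4 and 5 and Lemma 6 then hold for every $h\le4R$. We first check three properties of the random queries.

(i) The expected number of random pairs is $O(Kn^2/R^2)$ and at least $40K$. The actual number exceeds twice its expectation with probability at most $e^{-K}$, in which case the method gives up without querying. This gives the stated budget.

(ii) Below a big node $u$, take a connected set of $R$ internal nodes containing $u$. Choose one leaf below each of its $R+1$ outgoing downward edges. These leaves give at least $R^2/2$ pairs whose common ancestors are within $R$ edges of $u$. The probability that none is queried is at most $e^{-40K}$.

(iii) Fix an upward path $u_1,\dots,u_R$ of internal nodes, and write $R=8K\lambda$, so that $\lambda\ge r$. Divide its upper half into $4K$ runs of $\lambda$ nodes, and keep alternate runs. For a kept run, consider the pairs with one leaf in $S_2\cup\dots\cup S_{R/2}$ and the other in some $S_j$ with $u_j$ in the run. There are at least $\lambda(R/2-1)\ge R^2/(32K)$ such pairs, and their common ancestors lie in the run. None of them is queried with probability at most $e^{-2.5}$, independently across runs. Hence at least $K$ of the $2K$ kept runs receive a pair, except with probability $2^{2K}e^{-2.5K}\le e^{-K}$.

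There are at most $n$ big nodes and $n$ such paths. All three properties therefore hold with probability at least $1-n^{-2}$. By (ii), Lemma 6 applies in Step 1.

If no big node has depth $2R$, the height is at most $3R$, and Theorem 4 finishes the proof. Otherwise, every node on a path in Step 3 is big, so the sets $S_j$ are known, and (iii) supplies the family in Step 4.

If the path starts at $p$, the sets $S_j$ avoid $H$, and distance from $p$ increases along the path. In the other case, the root of $H$ has depth at most $R$, while all path nodes are big and have depth greater than $R$. Their clades thus avoid $H$, and distance from $p$ decreases along the path. In both cases the family is spaced, and the path is within $4R$ edges of each internal node of $H$.

When splitting succeeds, the families depend only on $T$ and the queries. Theorem 5 and a union bound give total error $O(n^{-2})\le1/n$. □

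### 2.4 Limits for DISTIQUE

With $s$ rounds, the double anchored method of [1] reads the quartets that contain one of $s$ anchor pairs. No use of those quartets avoids the following bound.

**Theorem 7** *There are constants $c,C>0$ with the following property. Suppose $m\ge2$ and $\ln m\le cn/s$. Any per-gene method whose quartets each contain one of $s$ anchor pairs fails with probability greater than $1/2$ on some tree in $\mathcal S_n$. If $f<\ln(4/3)$ and $m\ge C\ln n$, this holds even if the method sees the majority consensus of the gene trees before choosing its anchors.*

The proof is in Appendix A. A bounded number of rounds thus requires $\exp(\Omega(n))$ genes. If the criterion is statistical consistency, however, the quadratic number of quartets in [1] has the best possible order for count methods.

**Theorem 8** *If $|\mathcal Q|<(n-1)(n-3)/24$, two trees in $\mathcal S_n$ with height $O(\ln n)$ and different topologies have the same probabilities on every quartet in $\mathcal Q$. No estimator based on the counts of $\mathcal Q$ is consistent on both as $m\to\infty$.*

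**Proof.** Each quartet covers at most six pairs, so more than $(n-1)^2/4$ ingroup pairs are uncovered. By Mantel's theorem, three leaves are pairwise uncovered. Make them a clade in an otherwise balanced tree, and rotate their labels to obtain the second tree. Every quartet in $\mathcal Q$ contains at most one of them, so its probabilities are unchanged.

Now consider the vector of quartet indicators of one gene. It has the same mean under both trees. It also has the same finite support, because every gene tree topology has positive probability. Let $j$ be the rank of the lattice generated by differences of support points.

The two count vectors lie in the same coset of this lattice. By the local limit theorem [13, Section 22], their point probabilities, multiplied by $m^{j/2}$, are uniformly approximated by constant multiples of nondegenerate Gaussian densities at scale $\sqrt m$. Each of the $\Theta(m^{j/2})$ coset points within $\sqrt m$ of the common mean thus has probability $\Omega(m^{-j/2})$ under both trees, where the constants may depend on the trees and $\mathcal Q$. The overlap of the two distributions stays bounded away from zero, and so does the sum of the two error probabilities. □

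The quartets of Theorem 4 satisfy the hypothesis of Theorem 8. Their exact probabilities do not identify trees of logarithmic height, although their counts in polynomially many genes recover those trees with high probability.

## 3 Discussions and future work

Under our assumptions, and for $n^C\le m\le\exp(n^{1-\varepsilon})$, the required number of non-adaptive quartets has order $n^3\ln n/\ln^2m$. Double anchoring does not attain this trade-off. A quadratic budget requires $\exp(\Theta(\sqrt{n\ln n}))$ genes even when it is used optimally. The hard trees need no unusually long branches, since all their internal branches have length $f$.

The upper bounds concern the information in quartet counts, and we have not evaluated Algorithm 1 experimentally. Its constants are large when $f$ is small, and its analysis assumes complete, error-free gene trees. Its error tends to zero as $n$ grows. With a subquadratic budget, Theorem 8 shows that its error cannot tend to zero for every fixed tree as $m$ grows.

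The lower bounds remain valid when the outgroup is unknown, but we have not proved the upper bounds in that case. The exact order of $q^*$ outside the range of Corollary 3 also remains open. Theorem 1 does not constrain methods that choose quartets adaptively, which suggests choosing anchors from the data as the way to make fast variants accurate on deep trees.

## Appendix A: Theorem proofs

**The hard trees:** For $m\ge2$, let $k$ be the least integer with $k\ge\ln m$ and $m(k+4)e^{-kf}\le1/20$. Then $k=\Theta(\ln m)$. Set
$$\beta=2k+3,\qquad M=\lfloor(n-1)/(2\beta)\rfloor.$$
Fix an unlabelled ingroup tree with all internal edges of length $f$ that contains $M$ disjoint caterpillar clades of $\beta$ leaves. Call these clades *blocks*. Number the positions of each block so that every set $\{1,\dots,j\}$ is a clade, and call $\{1,2,3\}$ its *tip*. Under a labelling, a block is *hidden* if every quartet in $\mathcal Q$ that meets its tip has at most two leaves in the block.

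**Lemma 9** *Fix $\mathcal Q$, and label the ingroup uniformly at random. A per-gene method using $\mathcal Q$ succeeds with probability at most $\frac13+\frac1{20}+\Pr(\text{no block is hidden})$.*

**Proof.** Generate the genes on the unlabelled tree. Call a gene *tame* for a block if both of the following hold.

- Lineages $1,2,3$ have all merged by the top of the edge above $\{1,\dots,k+3\}$.
- Lineages $1,\dots,k+3$ have all merged by the top of the edge above the block.

These conditions require $2+(k+2)$ pairwise mergers with lineage 1. Each pair shares a path of length at least $kf$ before its deadline. Thus all $m$ genes are tame for a given block with probability at least $19/20$.

Consider a tame gene and a quartet that meets the tip and has at most two leaves in the block. If two of its leaves are in positions $1,\dots,k+3$, they merge before meeting the other two. Otherwise, its tip leaf meets the other three only after the whole tip has merged. In both cases, permuting the tip labels leaves the labelled quartet topology unchanged.

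Rotating the tip labels of the first hidden block does not change which blocks are hidden. It therefore partitions the labellings with a hidden block into orbits of size three. The three trees of an orbit have different topologies, and they give identical observations whenever all genes are tame for that block. The average success probability on an orbit is at most $\frac13+\frac1{20}$. □

**Proof of Theorem 1:** It suffices to show that a block is hidden with probability $1-o(1)$, uniformly over fixed sets $\mathcal Q$ within the budget $q$. Averaging Lemma 9 over the method's choice of $\mathcal Q$ then gives a labelling with success probability below $1/2$.

Let $\mathcal H$ consist of the at most $4q$ ingroup triples contained in quartets of $\mathcal Q$. A block is hidden if it contains no member of $\mathcal H$ that meets its tip.

Reveal the labels one block at a time, and condition on all earlier blocks. The set $V$ of unused labels has size at least $(n-1)/2$. The next tip $X$ is a uniform triple in $V$. Let $e_j$ count the members of $\mathcal H$ inside $V$ with exactly $j$ leaves in $X$, so that $\mathbb Ee_j=O(q/n^j)$. Put $\pi=2\beta/(|V|-3)\le1/2$. Then
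$$\mathbb E(e_1\pi^2+e_2\pi)=O(q\beta^2/n^3)=O(c\ln n),\qquad \mathbb Ee_3=O(c/\ln n).$$
For small $c$, Markov's inequality shows that, with probability at least $1/2$,
$$e_3=0\quad\text{and}\quad 2(e_1\pi^2+e_2\pi)\le\tfrac\varepsilon4\ln n.$$

Fix such an $X$, and form $Y$ by keeping each label in $V\setminus X$ independently with probability $\pi$. Harris's inequality [14] states that decreasing events under a product measure are positively correlated. Hence $X\cup Y$ contains no member of $\mathcal H$ meeting $X$ with probability at least
$$(1-\pi^2)^{e_1}(1-\pi)^{e_2}\ge e^{-2(e_1\pi^2+e_2\pi)}\ge n^{-\varepsilon/4}.$$
Since $\mathbb E|Y|=2\beta$ and $\beta\ge2\ln n$, Chernoff's bound gives $\Pr(|Y|<\beta)\le e^{-\beta/4}\le n^{-1/2}$.

Given $|Y|\ge\beta$, a uniform $(\beta-3)$-subset of $Y$ is a uniform $(\beta-3)$-subset of $V\setminus X$. This is the distribution of the rest of the block. Whatever the earlier blocks are, the next one is therefore hidden with probability at least
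$$\tfrac12\big(n^{-\varepsilon/4}-n^{-1/2}\big)\ge\tfrac14n^{-\varepsilon/4}.$$
As $M=\Omega(n^\varepsilon)$, the probability that no block is hidden is at most $(1-\frac14n^{-\varepsilon/4})^M=o(1)$. □

**Proof of Theorem 7:** For small $c$, we have $M>2s$. Under every labelling, some block contains no anchor and is therefore hidden. Lemma 9 bounds the average success probability by $\frac13+\frac1{20}$.

Now suppose $f<\ln(4/3)$. Every nontrivial bipartition implies a quartet topology of probability at most $1-\frac23e^{-f}<\frac12$. If the bipartition belongs to the species tree, take a quartet of length $f$ around its edge; otherwise, take a discordant quartet. For $m\ge C\ln n$, Hoeffding's inequality and a union bound over quartets show that the majority consensus is a star with probability $1-o(1)$. Replacing the consensus by a star makes the method non-adaptive and changes its success probability by $o(1)$. □

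**Proof of Theorem 5:** Fix $a,b\in H$, and put $t=d(a\wedge b,p)$. Let $\Delta_i$ be the contribution of one gene to $A_{x_iy_i}(a)-A_{x_iy_i}(b)$, so that $|\Delta_i|\le2$.

*Step 1: dependence on $a,b$.* Restrict the species tree to $a$, $b$, $v$ and the anchors. The leaves $a,b$ are sisters there, and exchanging them negates $\Delta$. Thus $\mathbb E\Delta=0$. With probability $1-e^{-t}$, their lineages merge before $p$, and then $\Delta=0$. Otherwise they reach $p$ separately, and the conditional distribution of $\Delta$ does not depend on which $a,b\in H$ were chosen. Hence
$$\operatorname{Cov}(\Delta)=e^{-t}\Sigma\tag{3}$$
for a matrix $\Sigma$ that is the same for all $a,b\in H$.

*Step 2: individual variances.* Let $\delta_i=t+d(p,w_i)\le gh$. We claim that
$$\Pr(\Delta_i\ne0)\le e^{-\delta_i},\qquad \mathbb E\Delta_i^2\ge e^{-\delta_i}/15.\tag{4}$$
Omit the index $i$, and restrict to $\{a,b,x,y,v\}$. Let $u$ be the most recent common ancestor of $a,b,x,y$. If $u=w$, name the anchors so that $x$ is below the same child of $u$ as $H$. Let $E$ be the event that $a$ has not merged with $b$, and $x$ has not merged with $y$, when their lineages reach $u$. Then $\Pr(E)=e^{-\delta}$.

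If $E$ fails, the gene induces $ab.xy$ when $u\ne w$, and $ab.yv$ when $u=w$. In the gene tree, the path from $a$ to $b$ then avoids the centre of the subtree spanned by $x,y,v$. Thus $a$ and $b$ attach to the same leg of that subtree, and $\Delta=0$.

If $E$ holds, either four separate ingroup lineages reach $u$, or $u=w$ and $x$ has merged with exactly one of $a,b$. At most two specified further mergers produce the sister pairs $\{a,x\},\{b,y\}$ or $\{b,x\},\{a,y\}$. Each merger is uniform among the pairs present, so this happens with probability at least $\frac1{10}\cdot\frac16$. It gives $|\Delta|=2$, which proves Equation 4.

*Step 3: correlations.* Let $\Gamma$ be the correlation matrix of $\Delta$. By Equation 4, $|\mathbb E\Delta_i\Delta_j|\le4e^{-\max(\delta_i,\delta_j)}$. For a spaced family, it follows that
$$|\Gamma_{ij}|\le60e^{-|\delta_i-\delta_j|/2}\le60e^{-rf|i-j|/2}.$$
For a peeled family and $i<j$, restrict to $\{a,b,x_i,y_i,x_j,y_j,v\}$. Exchanging $x_i$ and $y_i$ preserves the distribution, negates $\Delta_i$ and fixes $\Delta_j$. Thus $\Gamma_{ij}=0$.

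In both cases, for any fixed $\eta>0$, a sufficiently large constant $r$ makes the absolute off-diagonal row sums at most $\eta$. The eigenvalues of $\Gamma$ then lie in $[1-\eta,1+\eta]$.

*Step 4: the Gaussian case.* Let $\psi(z)=K^{-1}\sum_i\ln(z_i^2)$. Let $\xi$ be a standard Gaussian vector, and put $\mu=\mathbb E\ln(\xi_1^2)$. The variable $\ln(\xi_1^2)$ has a finite moment generating function near zero. Chernoff's bound therefore gives a constant $\gamma\in(0,1]$, depending only on $f$, such that
$$\Pr(|\psi(\xi)-\mu|>f/8)\le2e^{-\gamma K}.$$
Set $K=\lceil10\gamma^{-1}\ln n\rceil$. Choose $0<\eta\le\min(1/2,f/8)$ with $(1+\eta)/(1-\eta)\le e^\gamma$, and then choose $r$ as in Step 3.

Let $G\sim N(0,\Gamma)$. Its density is at most $((1+\eta)/(1-\eta))^{K/2}\le e^{\gamma K/2}$ times the density of $\sqrt{1+\eta}\,\xi$. This rescaling changes $\psi$ by $\ln(1+\eta)\le f/8$. Therefore
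$$\Pr(|\psi(G)-\mu|>f/4)\le2e^{-\gamma K/2}\le2n^{-5}.\tag{5}$$

*Step 5: finitely many genes.* Define
$$Z_i=\frac{A_{x_iy_i}(a)-A_{x_iy_i}(b)}{\sqrt{m\,\mathbb E\Delta_i^2}}.$$
We use Bentkus's theorem [15]. If $W_1,\dots,W_m\in\mathbb R^K$ are independent and identically distributed, with mean zero and identity covariance, then the probabilities that $m^{-1/2}\sum_jW_j$ and $\xi$ lie in a convex set differ by $O(K^{1/4}\mathbb E\|W_1\|^3/\sqrt m)$, with an absolute constant.

Take $W_1$ to be $\Gamma^{-1/2}$ applied to the vector $(\Delta_i/\sqrt{\mathbb E\Delta_i^2})_i$. Equation 4 gives $\|W_1\|=O(\sqrt K e^{gh/2})$, and $\mathbb E\|W_1\|^2=K$. The probabilities of a convex set under $Z$ and $G$ thus differ by $O(K^{7/4}e^{gh/2}/\sqrt m)$.

The function $\psi$ is concave on each open orthant. Each of the sets $\{\psi\ge\mu-f/4\}$ and $\{\psi>\mu+f/4\}$ is therefore a disjoint union of $2^K$ convex sets. Replacing $G$ by $Z$ in Equation 5 adds at most
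$$O\big(2^KK^{7/4}e^{gh/2}/\sqrt m\big),$$
which is at most $n^{-5}$ when $\ln m\ge C(h+\ln n)$ for large $C$.

Finally, Equation 3 gives
$$D_F[a,b]=\psi(Z)-t+\ln m+\frac1K\sum_i\ln\Sigma_{ii}.$$
Taking $c_F=\mu+\ln m+K^{-1}\sum_i\ln\Sigma_{ii}$ proves Equation 2, with failure probability at most $3n^{-5}\le n^{-4}$. □

**Proof of Lemma 6:** Set $L=gh+f$. For a quartet containing $v$, estimate its topology by the most frequent one. Estimate its length $\ell$ by $\hat\ell=-\ln(\frac32\hat p)$, where $\hat p$ is the total frequency of the other two topologies.

The correct topology has a probability advantage of at least $1-e^{-f}$, and the map $z\mapsto-\ln\max(z,e^{-2L})$ is $e^{2L}$-Lipschitz. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$, all these estimated topologies are correct and
$$|\min(\hat\ell,2L)-\min(\ell,2L)|\le f/8.$$
Assume this event.

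For each queried pair $\{x,y\}$ in the clade, put $w=x\wedge y$. Let $B$ be the set of leaves $a$ in the clade with estimated topology $xy.av$. These are exactly the leaves of the clade that are not below $w$.

If $B$ is empty, then $w=u$. The topologies $ax.yv$ and $ay.xv$ assign every other leaf of the clade to the correct child.

Otherwise, the quartet of $a\in B$ has length $d(w,a\wedge w)$. This equals $d(w,u)$ for leaves in the child of $u$ not containing $w$, and it is smaller by at least $f$ for the rest of $B$. Accept the pair if all these estimated lengths are at most $L$. Each is then accurate to within $f/8$. The leaves whose estimates are within $f/2$ of the largest are therefore exactly that child clade.

Every accepted pair thus gives the correct split. The pair promised in the lemma either has $B$ empty or has all estimates at most $gh+f/8\le L$, so the procedure finds the split. □
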